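# A Short Proof of the Boggs–Dennis Stability Theorem for Perturbed Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let G have a zero at which it is differentiable, and let every eigenvalue of the derivative there have positive real part. Boggs and Dennis bounded the limiting error of an iteration driven by a consistent approximation to G, for starting points near the zero, small approximation parameters, and step lengths in a compact subinterval of the stability interval of Euler's method. This paper proves their theorem, in any given norm, by one induction based on one convexity inequality. The induction also bounds every iterate and gives the best possible constant. The same argument yields their theorem on the continuous analogue.

**1. Introduction.** Minimization problems, nonlinear equations and nonlinear least squares problems are commonly reduced to finding a zero x\* of a mapping G from a subset of Rⁿ into Rⁿ. When G involves derivatives which are replaced by difference quotients, the iteration actually carried out is

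$$x_{k+1}=x_k-t_k\tilde G(x_k,p),\qquad k=0,1,\ldots, \tag{1.1}$$

where the parameter p controls the quality of the approximation G̃. For fixed p the iterates need not converge to x\*, and one asks how close they eventually come.

The central result of Boggs and Dennis [2, Theorem 4.3] answers this question. Suppose that the eigenvalues λ of A = G′(x\*) have positive real parts and that G̃ is consistent with G on a neighborhood D of x\*. Let r ∈ (0, 1), and let the steps lie in $[\underline t,\tau]$, where $\underline t>0$ and

$$0<\tau<\min_\lambda\, 2\operatorname{Re}\lambda/|\lambda|^2. \tag{1.2}$$

Then there is a constant ζ such that, for all small p and all x₀ near x\*,

$$\limsup_{k\to\infty}\|x_k-x^*\|\le \frac{\zeta}{\sigma(1-r)}\,\sup_{x\in D}\|G(x)-\tilde G(x,p)\|. \tag{1.3}$$

Here σ > 0 is a decay rate for $e^{-sA}$. Their results on steepest descent, Newton's method and the Levenberg–Marquardt method are drawn from this theorem and its corollary.

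The proof in [2] represents the error by discrete variation of constants and estimates products of the matrices I − t_kA. It then proves boundedness, and finally splits the sum in half along a subsequence to reach the upper limit. We dispense with all of these steps by strengthening the induction hypothesis. Instead of bounding the norm of the error, we bound every linear functional y of the error by a multiple of

$$h(y)=\tau\sum_{j\ge0}\|y(I-\tau A)^j\|.$$

A step of length τ removes exactly the first term of this series. By convexity, a shorter step removes at least a proportional amount, and what is removed pays for the perturbation.

Section 2 records what consistency gives us, and Section 3 proves the theorem. Sections 4 and 5 are not needed for that proof. They treat the continuous analogue and the size of the constant.

We know of no later published proof of (1.3) in this generality. The shortest alternative we know adapts the proof of Ostrowski's theorem in Ortega and Rheinboldt [7, 2.2.8 and 10.1.3]. One constructs a norm in which I − τA is a contraction, extends the contraction to shorter steps, solves a scalar recursion, and converts the hypotheses and conclusion between the two norms. That route is already shorter than [2], so our saving over it is the smaller one. We need no contraction factor and no conversion of the estimates to a second norm. A single constant, the maximum of h on the unit sphere, does their work, and it turns out to be optimal.

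The ingredients have precedents. The function h is the support function of the minimal disturbance invariant set of a linear recursion (see Kolmanovsky and Gilbert [6]), so our induction can be read as a Liapunov argument for that set. Liapunov methods for iterations go back at least to Hurt [4], and Josz [5] develops them for differential inclusions with small variable steps. Obtaining stability from convex combinations of Euler steps is the device of Shu and Osher [8]; see also Horváth, Song and Terlaky [3]. For linear systems, the principle that a longer Euler step has a larger worst-case gain appears in Blanchini and Sznaier [1]. Our contribution is the combination of these ideas into one induction for the nonlinear problem. No result of these papers is used below.

**2. Consistent Approximations.** Fix any norm on Rⁿ, and give matrices and row vectors the induced norms. The letter y always denotes a row vector, so that

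$$\|x\|=\max\{yx:\|y\|=1\}. \tag{2.1}$$

*Definition* 2.1 [2]. Let P be a set of parameter vectors with 0 in its closure. A mapping G̃: D × P → Rⁿ is a *consistent approximation rule* for G on D if G̃(·, p) → G uniformly on compact subsets of D as p → 0 in P.

We make the following assumptions throughout. The set D ⊂ Rⁿ is open, and G: D → Rⁿ vanishes at x\* ∈ D. The Fréchet derivative A = G′(x\*) exists, and its eigenvalues have positive real parts. The rule G̃ is consistent for G on D, and r ∈ (0, 1) is fixed. We translate so that x\* = 0 and write

$$d(x)=Ax-\tilde G(x,p).$$

LEMMA 2.2. *Given κ > 0, there are δ, ξ > 0 such that D contains the ball ‖x‖ ≤ 2κδ and the following holds for ‖p‖ ≤ ξ. With*

$$R=\frac1{1-r}\sup_{\|x\|\le2\kappa\delta}\|G(x)-\tilde G(x,p)\|,$$

*we have R ≤ δ and, for 0 ≤ ε ≤ δ,*

$$\|x\|\le\kappa(R+\varepsilon)\quad\text{implies}\quad x\in D\ \text{ and }\ \|d(x)\|\le R+r\varepsilon. \tag{2.2}$$

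*Proof.* By differentiability, choose δ so that the ball lies in D and ‖Ax − G(x)‖ ≤ (r/κ)‖x‖ on it. By consistency, choose ξ so that R ≤ δ. A point x as in (2.2) then lies in the ball, and ‖d(x)‖ ≤ r(R + ε) + (1 − r)R = R + rε. ∎

**3. Stability Analysis for the Iteration.** Let τ satisfy (1.2) and put B = I − τA. For each eigenvalue λ of A,

$$|1-\tau\lambda|^2=1-\tau(2\operatorname{Re}\lambda-\tau|\lambda|^2)<1.$$

Thus B has spectral radius less than one, and Σ‖Bʲ‖ converges. We may therefore define

$$h(y)=\tau\sum_{j=0}^\infty\|yB^j\|,\qquad \kappa=\max_{\|y\|=1}h(y).$$

The function h is convex, and τ‖y‖ ≤ h(y) ≤ κ‖y‖.

LEMMA 3.1. *For 0 ≤ t ≤ τ and every y,*

$$h\big(y(I-tA)\big)\le h(y)-t\|y\|. \tag{3.1}$$

*Proof.* Equality holds at t = 0, and also at t = τ by shifting the series. The left side is convex in t and the right side is affine. ∎

We can now prove the main result.

THEOREM 3.2. *Under the assumptions of Section 2 and (1.2), take δ, ξ and R from Lemma 2.2 for this κ. Let ‖p‖ ≤ ξ, ‖x₀‖ ≤ τδ and t_k ∈ [0, τ] for all k. Then the iterates (1.1) remain in D and satisfy*

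$$\|x_k\|\le\kappa(R+\varepsilon_k),\qquad \varepsilon_k=\delta e^{-c(t_0+\cdots+t_{k-1})},\qquad c=\frac{1-r}{\kappa}. \tag{3.2}$$

*In particular, if Σt_k = ∞, then (1.3) holds with ζ = σκ.*

*Proof.* We show by induction that

$$yx_k\le(R+\varepsilon_k)\,h(y)\qquad\text{for every }y. \tag{3.3}$$

For k = 0 we have yx₀ ≤ τδ‖y‖ ≤ δh(y).

Assume (3.3) for k. By (2.1) it implies (3.2), so (2.2) gives x_k ∈ D and ‖d(x_k)‖ ≤ R + rε_k. Apply (3.3) to the row vector y(I − t_kA) and use (3.1):

$$\begin{aligned}
yx_{k+1}&=y(I-t_kA)x_k+t_k\,y\,d(x_k)\\
&\le(R+\varepsilon_k)\big(h(y)-t_k\|y\|\big)+t_k\|y\|(R+r\varepsilon_k)\\
&=(R+\varepsilon_k)h(y)-(1-r)t_k\varepsilon_k\|y\|\\
&\le\big(R+(1-ct_k)\varepsilon_k\big)h(y).
\end{aligned}$$

The last line uses h(y) ≤ κ‖y‖. Since (1 − ct_k)ε_k ≤ ε_{k+1}, the induction is complete.

If Σt_k = ∞, then ε_k → 0 and lim sup ‖x_k‖ ≤ κR, which implies (1.3). ∎

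This contains [2, Theorem 4.3], since $t_k\ge\underline t>0$ forces Σt_k = ∞. The constant ζ depends on neither r nor $\underline t$, and the supremum need only be taken over a small ball.

We never need ‖I − tA‖ < 1. The proof in [2] infers this inequality from the spectral radius, which requires a specially chosen norm valid for the whole interval of steps. For example, if $A=\begin{pmatrix}1&4\\0&1\end{pmatrix}$ and v = (1, −1)ᵀ/√2, then ‖(I − tA)v‖₂² = 1 + 2t + 5t² > 1 for every t > 0.

When the approximation error vanishes at the zero, as it does for the finite-difference Newton method, one obtains convergence. The following is a quantitative form of [2, Corollary 4.4].

COROLLARY 3.3. *Suppose in addition that, for some p and some η < 1/κ, we have ‖G(x) − G̃(x, p)‖ ≤ η‖x‖ near 0. If t_k ∈ [0, τ], Σt_k = ∞ and x₀ is sufficiently near 0, then the iterates (1.1) for this p converge to 0.*

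*Proof.* Take r ∈ (κη, 1). Then ‖d(x)‖ ≤ (r/κ)‖x‖ near 0, so (2.2) holds with R = 0 for small δ. The induction above gives ‖x_k‖ ≤ κε_k. ∎

**4. The Continuous Analogue.** We next apply the same argument to

$$x'(s)=-\tilde G(x(s),p),\qquad s\ge0. \tag{4.1}$$

A solution may be either everywhere differentiable, or locally absolutely continuous with (4.1) holding almost everywhere. Let ν, σ > 0 be any constants with $\|e^{-uA}\|\le\nu e^{-\sigma u}$ for u ≥ 0. The series is replaced by

$$h_0(y)=\int_0^\infty\|ye^{-uA}\|\,du.$$

This is a norm on row vectors. Its minimum m and maximum κ₀ on ‖y‖ = 1 satisfy 0 < m ≤ κ₀ ≤ ν/σ.

THEOREM 4.1. *Under the assumptions of Section 2, take δ, ξ and R from Lemma 2.2 for κ₀. If ‖p‖ ≤ ξ, then every solution of (4.1) with ‖x(0)‖ < mδ satisfies, throughout its interval of existence,*

$$\|x(s)\|<\kappa_0\big(R+\varepsilon(s)\big),\qquad \varepsilon(s)=\delta e^{-(1-r)s/\kappa_0}. \tag{4.2}$$

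*Hence every such solution on [0, ∞) satisfies*

$$\limsup_{s\to\infty}\|x(s)\|\le\frac{\nu}{\sigma(1-r)}\sup_{x\in D}\|G(x)-\tilde G(x,p)\|.$$

*Proof.* Inequality (4.2) holds at s = 0. Suppose that it first fails at s = S. Choose a unit row vector y₀ with y₀x(S) = ‖x(S)‖, and for 0 ≤ s ≤ S put

$$y(s)=y_0e^{-(S-s)A},\qquad \phi(s)=y(s)x(s)-\big(R+\varepsilon(s)\big)h_0(y(s)).$$

Then φ(0) < 0 ≤ φ(S), by the definitions of m and κ₀.

We have y′ = yA and x′ = −Ax + d(x). Also, $h_0(y(s))=\int_{S-s}^\infty\|y_0e^{-uA}\|\,du$ has derivative ‖y(s)‖. Since (2.2) applies on [0, S],

$$\phi'=y\,d(x)-(R+\varepsilon)\|y\|+\frac{1-r}{\kappa_0}\,\varepsilon\,h_0(y)\le\big[(R+r\varepsilon)-(R+\varepsilon)+(1-r)\varepsilon\big]\|y\|=0.$$

Thus φ(S) ≤ φ(0), a contradiction. ∎

This contains [2, Theorem 3.2] with its constant unchanged. Here a Gronwall estimate would be about as short, and the point is that one idea covers both theorems. The theorem does not assert existence. If G̃(·, p) is continuous, Peano's theorem and (4.2) provide a solution on [0, ∞).

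**5. The Size of the Constant.** For steepest descent near a nondegenerate minimizer, A is symmetric and positive definite. Let σ and L be its smallest and largest eigenvalues. In the l₂ norm, h attains its maximum at an eigenvector of B, and

$$\kappa=\frac{\tau}{1-\max\{1-\tau\sigma,\ \tau L-1\}}.$$

For τ ≤ 2/(σ + L) this equals 1/σ, so the discrete and continuous bounds agree, as observed for small steps in [2]. We conclude by showing that κ is optimal for every A and every norm, within the class of rules allowed by Definition 2.1. That class does not require continuity in x.

THEOREM 5.1. *Let A and τ be as in Section 3, and let G(x) = Ax on Rⁿ. There is a rule G̃ with ‖G(x) − G̃(x, p)‖ ≤ p for all x and all p > 0, such that the iterates with x₀ = 0 and t_k = τ satisfy lim sup ‖x_k‖ ≥ κp. Hence no smaller number can replace ζ/σ = κ in (1.3) for all r ∈ (0, 1).*

*Proof.* Choose a unit row vector y with h(y) = κ, and unit vectors u_j with yBʲu_j = ‖yBʲ‖. Fix p and generate x_{k+1} = Bx_k + τd_k in consecutive blocks of N = 1, 2, … steps. In the block of length N, take the d_k to be multiples of pu_{N−1}, …, pu₀, in this order, with factors in [1 − 1/N, 1]. Choose each factor so that the new iterate differs from all earlier ones; this excludes only finitely many values.

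Since the iterates are distinct, we may define G̃(x_k, p) = Ax_k − d_k, and G̃(x, p) = Ax at all other points. The iterates are bounded by M = pτΣ‖Bʲ‖. At the end of the block of length N,

$$\|x_k\|\ge yx_k\ge\Big(1-\frac1N\Big)p\,\tau\sum_{j<N}\|yB^j\|-M\|B^N\|,$$

and the right side tends to κp. Finally, if κ′ < κ, then κ′/(1 − r) < κ for small r, so (1.3) fails with κ′ in place of ζ/σ. ∎
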